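# Widths of the Parameter Cones of the Binary-Input Discrete-Time Cellular Neural Network, Determined to Within O(N) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract—** For unrestricted binary inputs, the parameter space of a Discrete-Time Cellular Neural Network (DTCNN) with $N$ inputs per cell is divided into convex cones, one for each local Boolean mapping. The known accuracy bounds concern the largest ball inside a cone. Here, all Kolmogorov widths of a cone are considered, and the sequences of widths which occur are characterized up to factors $2^{O(N)}$: the $k$th smallest width exceeds the smallest one by at most a factor $N^{k/2}$, and there is no other restriction. It follows that some mapping needs $(N/2)\log_2N-O(N)$ bits of accuracy even if all but two parameters can be trimmed after fabrication. For independent Gaussian relative errors, there are cones in which no design exceeds the best yield guaranteed by the average-case bound of Magnussen and Nossek by more than a factor $2^{O(N^2)}$. The smallest cone has solid angle $N^{-N^2/2}\,2^{O(N^2)}$.

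## I. INTRODUCTION

The Discrete-Time Cellular Neural Network (DTCNN) [2] is an array of identical, locally connected threshold elements. With binary inputs, all parameter vectors which realize a given local mapping form a convex cone. A fabricated network performs this mapping as long as its actual parameters stay in the cone.

Magnussen and Nossek [1] derived worst-case and average-case accuracy conditions by inscribing a norm body into the cone. Such conditions are governed by the direction in which the cone is thinnest. They do not distinguish a flat cone, for which one combination of the parameters is critical, from a needle, for which all ratios of the parameters are critical. The two cases differ greatly in fabrication yield and in the benefit of trimming. To decide how far the bounds of [1] can be improved, one has to know which shapes occur.

The thinnest direction is well understood. Muroga's bound [3] shows that $(N/2)\log_2N+O(N)$ bits always suffice. Håstad [4] constructed mappings which need this many, and Alon and Vũ [5] extended his construction to all dimensions and to ill-conditioned sign matrices (see also [6]). The number of cones [7] and the number of their bounding hyperplanes [8] have been studied as well. To our knowledge, the possible extents of a cone in the remaining directions have not been determined. This work determines them to within $O(N)$ bits, on a range of $(N/2)\log_2N$ bits.

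The widths of a cone are introduced and characterized in Section II. The consequences for worst-case and average-case accuracy are derived in Section III, and Section IV concludes. The construction of cones with prescribed widths is given in the appendices.

### DTCNN Equations

Let $N\ge1$ be the number of inputs of a cell, and let $n=N+1$. The parameter vector $p\in\mathbb R^n$ contains the bias and the template coefficients. The next output of a cell is $\mathrm{SGN}(p^Te)$, where the cell input vector $e$ consists of a constant 1 and the signals in the neighborhood. We work throughout in binary Mode I of [1], where every $e\in\{-1,1\}^n$ occurs up to its sign.

*Definition 1:* [Cone and robustness] A *cone* $C$ is a connected component of the set of all $p$ with $e^Tp\ne0$ for every $e\in\{-1,1\}^n$. Let $\mathcal E$ be the set of sign vectors $e$ with $e^Tp>0$ on $C$, and let $x_{\min}(p)=\min_{e\in\mathcal E}e^Tp$. The *robustness* of $C$ is
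$$r=\max_{\|p\|=1}x_{\min}(p).$$

Norms are Euclidean or spectral, and logarithms are to base 2. The constants in $O(\cdot)$ are absolute, and an $O(\cdot)$ term may have either sign. We write $X\lesssim Y$ for $X\le2^{O(n)}Y$, and $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The symbol $g$ denotes a standard Gaussian vector in $\mathbb R^n$.

### Known Accuracy Bounds

The worst-case bound [1, (19)], which rests on [3], implies
$$r\gtrsim n^{-n/2}.\tag{1}$$

For the average case, let the actual parameters be $\tilde p_\nu=p_\nu(1+\alpha g_\nu)$, and let $P_{ok}$ be the probability that $\tilde p\in C$. By [1, (16)], $P_{ok}$ is at least the probability that $\|g\|\le x_{\min}(p)/(\alpha\|p\|)$. For the most robust $p\in C$, this gives
$$P_{ok}\ \ge\ \mathrm{Prob}\{\|g\|\le r/\alpha\}\ \ge\ \left(\frac{\min\{1,r/\alpha\}}{2\sqrt n}\right)^{n}.\tag{2}$$
The last step uses $\mathrm{Prob}\{|g_1|\le s\}\ge s/2$ for $0\le s\le1$.

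## II. GEOMETRIC INTERPRETATION

### Widths of a Convex Cone

The following quantities are the Kolmogorov widths [9] of the set of unit vectors in the cone, indexed by codimension.

*Definition 2:* [Widths] For a nonempty open convex set $C$ which is closed under positive scaling, and for $k=1,\dots,n$, let
$$\rho_k(C)=\min_{\operatorname{codim}V=k}\ \sup_{p\in C}\frac{\operatorname{dist}(p,V)}{\|p\|},$$
where $V$ runs over linear subspaces.

We have $\rho_1\le\dots\le\rho_n=1$. A small value of $\rho_k$ means that $C$ is thin in $k$ independent directions. If $\rho_{n-1}$ is small, then $C$ is a needle. Let $\Gamma$ denote the intersection of the closure of $C$ with the closed unit ball.

*Lemma 1:* [Widths and ellipsoids] Let $E$ denote an ellipsoid centered at the origin, with semiaxes $\lambda_1\le\dots\le\lambda_n$.

(a) If $z+E$ lies in the closure of $C$ and all its points have norm at most $\theta$, then $\rho_k\ge\lambda_k/\theta$.

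(b) There are $z$ and $E$ with $z+E\subseteq\Gamma\subseteq2nE$. For this ellipsoid, $\lambda_k\le\rho_k\le2n\lambda_k$.

(c) For an invertible matrix $F$, we have $\rho_k(FC)\le\|F\|\,\|F^{-1}\|\,\rho_k(C)$.

*Proof:* (a) If $V$ has codimension $k$, then $V^\perp$ contains a unit vector $u$ in the span of the axes $k,\dots,n$. Some point $p\in z+E$ has $|u^Tp|\ge\lambda_k$, and hence $\operatorname{dist}(p,V)\ge\lambda_k$.

(b) By John's theorem [10], every convex body in $\mathbb R^n$ lies between $z+E$ and $z+nE$ for some $z$ and $E$. Since $0\in\Gamma$, we have $z\in nE$ and $\Gamma\subseteq2nE$. The lower bound on $\rho_k$ is (a). For the upper bound, let $V$ be the span of the $n-k$ longest axes.

(c) Use $\operatorname{dist}(Fp,FV)\le\|F\|\operatorname{dist}(p,V)$ and $\|p\|\le\|F^{-1}\|\,\|Fp\|$. ∎

### Properties of the Widths

We first show that a cone cannot be very thin in only a few directions. The following determinant estimate is needed.

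*Lemma 2:* [Singular values] Let $A$ be a $j\times n$ matrix of rank $j$ with entries $\pm1$ and singular values $\sigma_1\ge\dots\ge\sigma_j$. For $1\le s\le j$,
$$\sigma_{j-s+1}\ge\tfrac12\,j^{-j/(2s)}.$$

*Proof:* Deleting columns does not increase singular values, so we may assume that $A$ is square and nonsingular. Then $\prod\sigma_i\ge1$ and $\sum\sigma_i^2=j^2$. By the inequality of the arithmetic and geometric means, the product of the $j-s$ largest singular values is at most
$$\left(\frac{j^2}{j-s}\right)^{(j-s)/2}\le j^{j/2}\exp(s/2).$$
The last bound also holds for the empty product. The other $s$ singular values are at most $\sigma_{j-s+1}$, and the claim follows. ∎

*Theorem 1:* [Restriction on the widths] Every cone satisfies
$$\frac r{2\sqrt n}\le\rho_1\le8n^3r\tag{3}$$
and, for $k=1,\dots,n$,
$$\rho_k\le n^3\,2^{O(k)}\,k^{k/2}\,r.\tag{4}$$

*Proof:* Let $z\ne0$ be the point of the convex hull of $\mathcal E$ which is closest to the origin. Then $e^Tz\ge\|z\|^2$ for all $e\in\mathcal E$, and $x_{\min}(p)\le z^Tp$ for all $p$. Hence $r=\|z\|$, and the open ball of radius $r/\sqrt n\le1$ around $z/r$ lies in $C$. Lemma 1(a) gives the left inequality in (3).

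By Carathéodory's theorem,
$$z=\sum_{i=1}^mw_ie_i,\qquad w_1\ge\dots\ge w_m>0,\qquad\sum w_i=1,$$
with affinely independent $e_i\in\mathcal E$ in the hyperplane $e^Tz=r^2$. This hyperplane misses the origin, so the $e_i$ are linearly independent. In particular, $m\le n$ and $w_1\ge1/n$. Every unit vector $p\in C$ obeys
$$0<e_i^Tp\le r/w_i.\tag{5}$$

Put $w_{m+1}=0$. For $i\le m$, Lemma 2 with $s=1$ yields
$$\frac{i^{-i/2}}{2n}\le\Big\|\sum_{l\le i}w_le_l\Big\|\le r+n^{3/2}w_{i+1}.\tag{6}$$

Now let $s=\lceil\log2k\rceil$ and $j=k+s-1$. We claim that
$$\rho_k\le8n^3\,j^{\,j/2+j/(2s)}\,r.\tag{7}$$
If $r\ge j^{-j/2}/(4n)$, this follows from $\rho_k\le1$. Otherwise, (6) with $i=m$ shows that $m>j$, and (6) with $i=j$ gives $w_{j+1}\ge j^{-j/2}/(4n^{5/2})$. Let $A$ have the rows $e_1^T,\dots,e_j^T$. By (5), every unit vector $p\in C$ has
$$\|Ap\|\le4n^3j^{j/2}r.$$
Let $V$ be the orthogonal complement of the first $k$ right singular vectors of $A$. Then $\operatorname{dist}(p,V)\le\|Ap\|/\sigma_k$, and Lemma 2 gives (7).

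For $k=1$, (7) is the right inequality in (3). In general, $j<2k$, so that $j^{j/(2s)}\le2^k$ and $j^{j/2}\le(2k)^{(k+s)/2}=k^{k/2}2^{O(k)}$. This proves (4). ∎

For $k=n$, (4) reduces to (1). The main result is that, up to factors $2^{O(n)}$, there are no further restrictions.

*Definition 3:* [Admissible sequence] A sequence $0<t_1\le\dots\le t_n=1$ is *admissible* if $t_k\le n^{k/2}t_1$ for all $k$.

*Theorem 2:* [Cones with prescribed widths] For every admissible sequence there is a cone $C$ with
$$\rho_k(C)\approx t_k\qquad(k=1,\dots,n).$$
Moreover, there is a vector $v$ with $|v_\nu|\approx1$ for at least $n-\lceil n/\log n\rceil$ indices $\nu$, such that every $p\in C$ has a positive multiple at distance $\lesssim t_{n-1}$ from $v$.

*Proof:* See Appendix II. ∎

*Corollary 1:* [Characterization] Up to factors $2^{O(n)}$ in each term, the width sequences of cones are exactly the admissible sequences.

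*Proof:* One direction is Theorem 2. For the other, Theorem 1 gives a constant $c>0$ with $\rho_k\le2^{cn}n^{k/2}\rho_1$. The sequence $t_k=\max\{\rho_k,\min\{1,2^{cn}\rho_1\}\}$ is admissible, and $\rho_k\le t_k\le2^{cn}\rho_k$. ∎

For $n^{-n/2}\le t\le1$, two admissible sequences with $t_1=t$ are extreme:

- A cone obtained from Theorem 2 with $t_1=\dots=t_{n-1}=t$ will be called a *needle of size $t$*.
- A cone obtained with $t_k=\min\{1,n^{k/2}t\}$ for $k\ge2$ will be called a *wedge of size $t$*.

By (3), both have robustness $r\approx t$.

## III. ACCURACY REQUIREMENTS

### Worst-Case Bound

Let the parameter vector be limited to the unit ball. Suppose that $k$ parameters, selected by the designer, can be set exactly after the errors of the others have been measured.

*Definition 4:* [Accuracy with trimming] For $k=0,\dots,N$, let $\tau_k$ be the largest $\tau$ such that the projection of $\Gamma$ onto some $n-k$ coordinates contains an axis-parallel cube of side $2\tau$. The number of bits required for the untrimmed parameters is $b_k=\log(1/\tau_k)$.

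*Lemma 3:* [Trimming and widths] We have $b_k=\log(1/\rho_{k+1})+O(\log n)$.

*Proof:* Take $E$ from Lemma 1(b). Every coordinate subspace of dimension $n-k$ contains a unit vector $u$ in the span of the $k+1$ shortest axes. Since $|u^Tp|\le2n\lambda_{k+1}$ on $\Gamma$, we get $\tau_k\le2n\lambda_{k+1}$.

For the converse, we use the maximal-volume argument known from [11]. Let the orthonormal columns of $U$ span the $n-k$ longest axes. Choose a set $I$ of $n-k$ rows for which $|\det U_I|$ is maximal. By Cramer's rule, the entries of $UU_I^{-1}$ have absolute value at most 1. Thus $\|U_I^{-1}\|=\|UU_I^{-1}\|\le n$. The projection of $E$ onto the coordinates $I$ therefore contains a ball of radius $\lambda_{k+1}/n$, and $\tau_k\ge\lambda_{k+1}/n^{3/2}$. ∎

*Corollary 2:* [Benefit of trimming] For every cone and $1\le k\le N$,
$$b_0-b_k\le\tfrac k2\log k+O(k+\log n).$$
Conversely, let $\beta_0\ge\dots\ge\beta_N=0$ satisfy $\beta_0-\beta_k\le\frac k2\log n$ for all $k$. Then some cone has $b_k=\beta_k+O(n)$ for all $k$. In particular, some cone has
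$$b_{N-1}\ge\tfrac N2\log N-O(N).$$

*Proof:* The first statement follows from Lemma 3 and Theorem 1. For the second, apply Theorem 2 with $t_{k+1}=2^{-\beta_k}$. For the last, take $\beta_0=\dots=\beta_{N-1}=\frac N2\log n$. ∎

Thus the leading term of the worst-case bound of [1] cannot be lowered even when only two of the $N+1$ parameters are left untrimmed.

### Average-Case Bound

We begin with the relative errors $\tilde p_\nu=p_\nu(1+\alpha g_\nu)$ used in (2).

*Theorem 3:* [Tightness of the average-case bound] Let $C$ be a needle of size $t$. For every nominal vector $p\in C$ and every $0<\alpha\le1$,
$$P_{ok}\le\min\left\{1,\ \left(2^{O(n)}\,r/\alpha\right)^N\right\}.\tag{8}$$
Hence the lower bound (2) is within a factor $2^{O(n^2)}$ of the best yield of this cone.

*Proof:* Let $c$ be a sufficiently large constant. If $t\ge2^{-cn}$, then (8) is trivial, so assume $t<2^{-cn}$.

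Let $\mu=\lceil n/\log n\rceil$. Take a set $I$ of $n-\mu$ indices with $|v_\nu|\approx1$ in Theorem 2, and fix $a\in I$. By the choice of $c$, the distance in Theorem 2 is at most $\frac12\min_{\nu\in I}|v_\nu|$. Every $p'\in C$ therefore satisfies
$$|p'_\nu/p'_a|\approx1,\qquad|p'_\nu/p'_a-v_\nu/v_a|\lesssim t\qquad(\nu\in I).$$

Condition on $g_a$. If $\tilde p\in C$, then each $\tilde p_\nu$ with $\nu\in I\setminus\{a\}$ lies in a prescribed interval of length
$$\lesssim t\,|\tilde p_a|\lesssim t\,|p_\nu|\,(1+|g_a|).$$
These $N-\mu$ variables are independent Gaussians with standard deviations $\alpha|p_\nu|$. Since $\mathbb E(1+|g_a|)^{N}\le n^{O(n)}$, we obtain
$$P_{ok}\le2^{O(n^2)}(t/\alpha)^{N-\mu}.$$
Now (8) follows from $(\alpha/t)^\mu\le n^{n\mu/2}=2^{O(n^2)}$ and $r\approx t$. By (1), the difference between the exponents $n$ in (2) and $N$ in (8) costs only a factor $n^{O(n)}$. ∎

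If all errors have the same variance, the yield of every cone can be expressed by its widths. Let
$$P^*(\sigma)=\sup_{p\in C,\ \|p\|\le1}\mathrm{Prob}\{p+\sigma g\in C\}.$$
Let $\omega=\mathrm{Prob}\{g\in C\}$ be the solid angle of $C$, and write $x^+=\max\{x,0\}$.

*Lemma 4:* [Yield and widths] For $0<\sigma\le1$,
$$\log\frac1{P^*(\sigma)}=\sum_{k=1}^n\Big(\log\frac\sigma{\rho_k}\Big)^++O(n\log n).\tag{9}$$
The same formula with $\sigma=1$ holds for $\log(1/\omega)$.

*Proof:* Take $z+E$ from Lemma 1(b), and use the axes of $E$ as coordinates. The choice $p=z$ gives
$$P^*(\sigma)\ge\mathrm{Prob}\{\sigma g\in E\}\ge\prod_k\tfrac12\min\Big\{1,\frac{\lambda_k}{\sigma\sqrt n}\Big\}.$$

Conversely, let $\|p\|\le1$, $\|g\|\le n^2$ and $p+\sigma g\in C$. Then $\|p+\sigma g\|\le2n^2$, so the $k$th coordinate of $p+\sigma g$ has absolute value at most $4n^3\lambda_k$. Hence
$$P^*(\sigma)\le\prod_k\min\{1,8n^3\lambda_k/\sigma\}+2n\exp(-n^3/2).$$
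By (1) and (3), the product is at least $2^{-O(n^2\log n)}$, so the last term can be absorbed. This proves (9).

Finally, $\omega$ is the volume of $\Gamma$ divided by that of the unit ball. It lies between $\prod\lambda_k$ and $(2n)^n\prod\lambda_k$. ∎

*Theorem 4:* [Cost of missing bits] Let $C$ be any cone, let $r\le\sigma\le1$, and let $a=\log(\sigma/r)$ be the number of missing bits. Then
$$\frac{a^2}{\log n}-O(n^2)\ \le\ \log\frac1{P^*(\sigma)}\ \le\ Na+O(n^2).\tag{10}$$
For every size $t$ and all such $\sigma$, wedges attain the left side and needles attain the right side, up to $O(n^2)$. The same statements hold for $\log(1/\omega)$ with $a=\log(1/r)$.

*Proof:* In (9), the term $k=n$ vanishes. By (3), each other term is at most $a+O(\log n)$. For a needle, each of them equals $a+O(n)$.

By (4), the $k$th term is at least $(a-\frac k2\log n)^+-O(n)$. For a wedge, equality holds up to $O(n)$. Comparison with an integral gives
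$$\sum_{k\ge1}\big(a-\tfrac k2\log n\big)^+=\frac{a^2}{\log n}+O(a).$$
Since $a\le\frac n2\log n+O(n)$ by (1), the terms with $k>n$ contribute only $O(n^2)$. ∎

*Corollary 3:* [Smallest cone] The smallest solid angle of a cone is $N^{-N^2/2}\,2^{O(N^2)}$.

*Proof:* The lower bound follows from Theorem 4 and (1). It is attained by a needle of size $n^{-n/2}$. ∎

### Relevance of the Bounds

*Remark 1:* The average solid angle is $2^{-(1+o(1))N^2}$ by [7]. Worst-case robustness $r\approx n^{-n/2}$ forces a solid angle of at most $N^{-N^2/4}2^{O(N^2)}$ by Theorem 4, and the wedge shows that it forces no more. Corollary 3 therefore does not follow from the known value of the worst-case robustness alone.

*Remark 2:* The results concern the realization of the complete local mapping. In Modes II and III of [1], fewer cell input vectors may occur, and the requirements can be milder. The left inequality in (10) is proved only for errors of equal variance. The constants have not been evaluated, so no numerical bounds are claimed for $N=18$ or $N=50$.

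## IV. CONCLUSIONS

The widths of the parameter cones of a DTCNN with unrestricted binary inputs have been characterized to within $O(N)$ bits each. Muroga's bound is the last member of a family of inequalities, one for each width. At this precision the family is complete.

At every level of robustness, the possible shapes range from a wedge to a needle. For the needle, neither trimming all but two parameters nor a better choice of the nominal vector improves the worst-case and average-case bounds of [1], apart from $O(N)$ bits per parameter. For the wedge, trimming $k$ parameters saves $\frac k2\log N+O(N)$ bits, until only $O(N)$ bits remain. A description of the widths with an error of $o(N)$ bits remains open.

## APPENDIX I
## A MATRIX WITH A GRADED INVERSE

A nonsingular matrix $B$ of order at most $n$ is said to have *type* $(w,v)$ if
$$B^{-1}=wv^T+R,\qquad\|v\|\approx1,\qquad\|R\|\lesssim1.\tag{11}$$

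The following construction is a variant of the one by Håstad [4] and Alon and Vũ [5]. The idea of multiplying a triangular matrix with small diagonal by a parity matrix is theirs. We use the natural order of the integers, which works for every size, and we need the bound on $R$ in addition.

*Lemma 5:* [Graded inverse] For $1\le h\le n$, there is an integer matrix $G$ of order $h$ with the following properties. Its entries have absolute value at most 8, and all but $O(\log^3n)$ of its columns are $0/1$ vectors. It has a type $(w,v)$ with $w_j>0$ and $w_j\approx n^{(h-j)/2}$ for all $j$.

*Proof:* Identify an integer $i\ge0$ with the set of its nonzero binary digits, and let $d_i$ be their number. Let $Q_{ij}\in\{0,1\}$ be the parity of $|i\cap j|$, and let $Q=(Q_{ij})_{1\le i,j\le h}$. The binomial theorem gives
$$Q_{ij}=\sum_{\emptyset\ne l\subseteq i\cap j}(-2)^{d_l-1}.$$
Thus $Q=Z\Delta Z^T$, where $Z_{il}=[l\subseteq i]$, $\Delta=\operatorname{diag}((-2)^{d_l-1})$, and brackets denote indicators. By inclusion and exclusion, $Z^{-1}$ has the entries $(-1)^{d_i-d_l}[l\subseteq i]$. Hence $\|Q\|\le n$ and $\|Q^{-1}\|\le n^2$.

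Call $i$ *regular* if $d_i\ge4$. In this case write $i=i'+2^b$, where $2^b$ is the lowest nonzero digit, and put
$$W_i=\{i''+2^b,\ i''+2^b-1:\ i''\subseteq i'\},\qquad K_i=2^{d_i-1},\qquad\gamma_i=1.$$
Under digitwise addition modulo 2, $W_i$ is an affine space with $2K_i$ elements. It lies in $\{0,\dots,i\}$ and contains $i$ and $i-1$. For the $O(\log^3n)$ other indices, put $W_i=\{i\}$ and $K_i=\gamma_i=8$. Define a lower triangular matrix $L$ of order $h$ by
$$L_{il}=\gamma_i\left(\frac{[l\in W_i]}{K_i}-[l=i-1]\right),$$
and let $G=(LQ)^T$.

For regular $i$, using $Q_{0j}=0$, we have
$$(LQ)_{ij}=\frac2{|W_i|}\sum_{l\in W_i}Q_{lj}-Q_{i-1,j}.$$
The map $l\mapsto Q_{lj}$ is linear modulo 2, so it is either constant or balanced on $W_i$. The entry equals $Q_{i-1,j}$ in the first case and $1-Q_{i-1,j}$ in the second. For the other indices $i$, it equals $Q_{ij}-8Q_{i-1,j}$. This proves the claims about the entries.

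Let $\xi$ be column $j$ of $L^{-1}$. Then $\xi_i=0$ for $i<j$, $\xi_j=K_j/\gamma_j\in[1,n]$, and
$$\xi_i=K_i\xi_{i-1}-\sum_{l\in W_i,\ 1\le l<i}\xi_l\qquad(i>j).$$
As long as the entries at least double, the sum is at most $2\xi_{i-1}$. Since $K_i\ge8$, induction gives
$$\tfrac12K_i\xi_{i-1}\le\xi_i\le K_i\xi_{i-1}\qquad(i>j).\tag{12}$$

Let $w^T$ be the last row of $L^{-1}$. By (12), $w_j>0$ and $w_j\approx\prod_{j<i\le h}K_i$. Each digit $2^b\le j$ is nonzero in $j/2+O(2^b)$ of the integers $1,\dots,j$. Therefore
$$\sum_{i\le j}\log K_i=\tfrac j2\log j+O(j)=\tfrac j2\log n+O(n),$$
and $w_j\approx n^{(h-j)/2}$.

Let $x$ be the first column of $L^{-1}$, scaled so that $x_h=1$. By (12), $1\le\|x\|\le2$. Every column $\xi$ of $R_0=L^{-1}-xw^T$ satisfies $\xi_h=0$ and $|(L\xi)_i|\le1$ for $i\ge2$. If $\xi\neq0$, choose $j<h$ with $2^{-j}|\xi_j|$ maximal. Then $\sum_{l\le j+1}|\xi_l|\le4|\xi_j|$, and so
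$$1\ge|(L\xi)_{j+1}|\ge|\xi_j|\,(1-4/K_{j+1})\ge|\xi_j|/2.$$
All entries of $R_0$ thus have absolute value at most $2^{h+1}$. Finally,
$$G^{-1}=w\,(Q^{-1}x)^T+(Q^{-1}R_0)^T,$$
which is of the form (11). ∎

## APPENDIX II
## PROOF OF THEOREM 2

For bounded $n$, all $t_k$ and all widths lie between a positive constant and 1, and the theorem is trivial. Let $n$ be large. We construct a sign matrix of type $(w,v)$ with prescribed magnitudes $|w_i|$, and then show that these magnitudes determine the widths.

### Operations on Matrices

Each of the following operations is used a bounded number of times, so all constants remain absolute.

*Shear.* Let $B$ have type $(w,v)$, and let $\|T\|,\|T^{-1}\|\lesssim1$. Then $BT^{-1}$ has type $(Tw,v)$, and $T^{-T}B$ has type $(w,Tv)$.

*Extension.* Let $B=B'-XD^{-1}Y$, where $X$, $Y$, $D$ are $0/1$ matrices and $D$ is triangular with unit diagonal. Then
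$$\begin{pmatrix}B'&X\\Y&D\end{pmatrix}^{-1}=\begin{pmatrix}I\\-D^{-1}Y\end{pmatrix}B^{-1}\begin{pmatrix}I&-XD^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&D^{-1}\end{pmatrix}.$$
If the total order is at most $n$, then $\|D^{-1}\|\le n2^n$. The extended matrix therefore has a type in which $w$ and $v$ keep their old entries. The new entries $w'$ of $w$ solve $Yw+Dw'=0$, and $\|w'\|\lesssim\|w\|$.

*Expansion.* This special extension is the standard doubling device for removing large coefficients. Regard the columns as variables. Let the variable $u_0$ have integer coefficients of absolute value less than $2^\Lambda$. For $i=0,\dots,\Lambda-1$, add variables $z_i,z_i',u_{i+1}$ and the rows corresponding to
$$z_i+u_i=0,\qquad z_i'+u_i=0,\qquad u_{i+1}+z_i+z_i'=0.$$
These equations give $u_i=2^iu_0$ and $z_i=z_i'=-2^iu_0$. In each old row, replace the multiple of $u_0$ by a sum of distinct $u_i$ or of distinct $z_i$.

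The column of $u_0$ and all new rows and columns are now $0/1$ vectors, and the other entries are unchanged. The new entries of $w$ are $\pm2^i$ times the entry belonging to $u_0$. Several columns can be expanded in a single extension. By transposition, a row can be expanded as well.

### Construction of the Sign Matrix

Let $\mu=\lceil n/\log n\rceil$ and $m=n-\mu$, so that $n^\mu\approx1$.

*Step 1: Initial matrix.* Since $1\le1/t_1\le n^{n/2}$, there is an $h\in\{1,\dots,m\}$ with $n^{h/2}\approx1/t_1$. Take $G$ from Lemma 5, and start with $B=\operatorname{diag}(G,I_{m-h})$. Filling up $w$ and $v$ with zeros, we have
$$w_j\approx n^{-j/2}/t_1\quad(j\le h),\qquad w_j=0\quad(j>h).$$

*Step 2: Prescribing $w$.* For $j=1,\dots,m$, let $\eta_j=1/t_{j+\mu-1}$. Admissibility gives
$$1\le\eta_j\le1/t_1,\qquad w_j\lesssim\eta_j.\tag{13}$$
Call the indices $1,1+\mu,1+2\mu,\dots$ up to $h$ *leaders*. There are $O(\log n)$ of them. Their entries in $w$ run from $\approx1/t_1$ to $\approx1$, with consecutive ratios $\approx1$. For every $j$, we can therefore choose a leader $\ell(j)$ with $w_{\ell(j)}\approx\eta_j$.

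Let $P_{j,\ell(j)}=1$ whenever $\ell(j)<j$, let all other entries of $P$ be zero, and put $T=I+P$. We claim that $(Tw)_j\approx\eta_j$ for all $j$. If $\ell(j)<j$, this follows from (13) and $w\ge0$. If $\ell(j)\ge j$, then $w_j\gtrsim w_{\ell(j)}\approx\eta_j$, and (13) gives $(Tw)_j=w_j\approx\eta_j$.

The matrix $P$ is strictly triangular and has at most one 1 in each row. Hence $T^{-1}=I-P+P^2-\cdots$ has entries in $\{0,\pm1\}$, and it differs from $I$ only in the leader columns. Replace $B$ by $BT^{-1}$.

*Step 3: Equalizing $v$.* Let $|v_a|$ be maximal. Apply the shear which adds $2v_a$ to every other entry of $v$. All $m$ entries now have absolute value between $|v_a|$ and $3|v_a|$, and are thus $\approx1$. In $B$, this shear subtracts twice the sum of the other rows from row $a$.

At this point $B$ has integer entries of size $O(n^2)$. They belong to $\{0,1\}$ outside row $a$ and $O(\log^3n)$ columns.

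*Step 4: Removing large entries.* Expand row $a$, and then expand all exceptional columns. The result is a $0/1$ matrix with $O(\log^4n)$ added variables, and $\max|w_i|\approx1/t_1$.

*Step 5: Controlling the added entries.* Let $|w_b|$ be maximal. Apply the shear which adds $2w_b$ to each entry $w_i$ with $i>m$ and $i\ne b$. All entries with $i>m$ now have absolute value between $|w_b|$ and $3|w_b|$. Only column $b$ of the matrix changes, and its entries are integers of size $O(n)$. Expand this column. The new entries $\pm2^iw_b$ again have absolute value $\approx1/t_1$.

The order is still less than $n-1$. Increase it to $n-1$ by adding variables $u$, each with a row $u+u_0=0$ or $u+z_0=0$, where $u_0$ and $z_0$ belong to the last expansion. The corresponding entries of $w$ are $-w_b$ or $w_b$. One of the two choices for the last variable ensures $|\sum w_i|\ge|w_b|$. Hence $|\sum w_i|\approx1/t_1$.

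*Step 6: Passing to signs.* Let $\mathbf 1$ be the all-one vector. The matrix
$$\begin{pmatrix}\mathbf 1\mathbf 1^T-2B&\mathbf 1\\\mathbf 1^T&1\end{pmatrix}$$
has order $n$ and entries $\pm1$. It is an extension of $-2B$, which has type $(w,-v/2)$. The new entry of $w$ is $-\sum w_i$.

In absolute value, $w$ now consists of $\mu$ added entries $\approx1/t_1$ and of $m$ entries $\approx1/t_\mu,\dots,1/t_{n-1}$. Admissibility gives $t_k\approx t_1$ for $k<\mu$. Permute the columns, change their signs, and rescale $w$ and $v$ by reciprocal factors $2^{O(n)}$. The transpose $A$ of the resulting sign matrix satisfies
$$A^{-1}=vw^T+R^T,\qquad w_1\ge\dots\ge w_n\ge1,\qquad w_{k+1}\approx1/t_k\quad(1\le k<n).\tag{14}$$
Here $\|R\|\lesssim1$, $\|v\|\approx1$, and $m$ entries of $v$ have absolute value $\approx1$.

### Selection of the Cone

Let $S$ be the set of all $p$ for which every entry of $Ap$ is positive. The rows of $A$ are sign vectors, so any cone which meets $S$ is contained in $S$. Define $q=Fp$ by
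$$q_1=w^TAp,\qquad q_i=(Ap)_i\quad(i\ge2).$$
From $vw^TA=I-R^TA$ we get $\|w^TA\|\lesssim1$, and hence $\|F\|\lesssim1$. By (14),
$$p=q_1v+R^TAp.\tag{15}$$
Furthermore, $(Ap)_1=(q_1-\sum_{i\ge2}w_iq_i)/w_1$ has absolute value at most $\sum|q_i|$. Thus $\|p\|\lesssim\|q\|$, so $F$ is invertible and $\|F^{-1}\|\lesssim1$. By Lemma 1(c), $F$ changes all widths only by factors $2^{O(n)}$.

In the new coordinates,
$$FS=\Big\{q:\ q_2,\dots,q_n>0,\ \ \sum_{i\ge2}w_iq_i<q_1\Big\}.$$
For $k<n$, the subspace $q_2=\dots=q_{k+1}=0$ shows that $\rho_k(FS)\le\sqrt n/w_{k+1}$. Every cone $C\subseteq S$ therefore has $\rho_k(C)\lesssim t_k$.

It remains to find a cone in $S$ which is not much thinner. Use the coordinates $s_1=q_1$ and $s_i=w_iq_i$ for $i\ge2$. In these coordinates, $S$ contains the unit cube $(n,n+1)\times(0,1)^{n-1}$. The points of this cube within distance $\varepsilon$ of a hyperplane have volume at most $2\varepsilon\sqrt n$, since a unit normal has an entry of absolute value at least $1/\sqrt n$.

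Apply this with $\varepsilon=4^{-n}$ to the $2^{n-1}$ hyperplanes $e^Tp=0$ and the $2n$ facets of the cube. The excluded volume is less than 1. The cube thus contains a ball of radius $\varepsilon$ which meets none of the hyperplanes. This ball lies in a single cone $C\subseteq S$.

In the coordinates $q$, the ball is an ellipsoid with semiaxes $\varepsilon/w_2\le\dots\le\varepsilon/w_n\le\varepsilon$, and its points have norm at most $2n$. Lemma 1(a) gives
$$\rho_k(FC)\ge\frac{\varepsilon}{2n\,w_{k+1}}\approx t_k\qquad(k<n).$$
Together with $\rho_n=t_n=1$, this proves $\rho_k(C)\approx t_k$ for all $k$.

Finally, every $p\in C$ has $q_1>0$ and $0<(Ap)_i\le q_1/w_i\le q_1/w_n$. By (15),
$$\|p/q_1-v\|\lesssim1/w_n\approx t_{n-1},$$
which is the second statement of the theorem. ∎
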